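# ReLU Implicit Networks Are Exponentially More Succinct than Feed-Forward Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit network defines its hidden state through an equilibrium equation, and every feed-forward network can be written in this form. With ReLU activation the converse also holds, since a well-posed implicit network computes a continuous piecewise linear function. However, it has remained open whether this second conversion can be done at polynomial cost, because the known separations restrict the depth of the feed-forward network. This paper shows that it cannot when weights are written in binary, even for typical contractive networks. Consider an implicit network of width $m$ and input dimension $d$ with random $\pm1$ weights, random biases and the usual scaling. Once $d\ge C\log m$, with high probability every equivalent feed-forward ReLU network needs $2^{\Omega(\min\{d,m\})}$ bits for its weights, *whatever its depth and width*. For $d=m$ the exponent is optimal up to a constant factor. We also give an explicit example that can be evaluated in strongly polynomial time. If arbitrary real weights are allowed at unit cost, we prove a smaller gap: almost every contractive implicit network with $d=m$ requires $\Omega(m^3/\log m)$ feed-forward weights, although it has only $O(m^2)$ parameters.

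## 1 Introduction

Implicit networks replace a stack of layers by the solution of one equilibrium equation [4, 8, 24]. They contain feed-forward networks as a special case, and they represent some solution maps of optimization problems exactly, such as model predictive control laws [6]. A basic question is whether the equilibrium gives anything that finite depth cannot give at comparable cost. For ReLU activation the two models describe the same functions, so the question is about succinctness: *does every well-posed ReLU implicit network have an equivalent feed-forward network of polynomial description length?* Unrolling the forward iteration gives only an approximation [6]. The general exact conversions list all affine pieces of the function, of which there can be exponentially many [14, 19].

Several works address this question under restrictions. In [25], a width-$m$ equilibrium model is constructed that networks of depth $O(m^\alpha)$, $\alpha<1$, and polynomial width cannot approximate. This says nothing about depth $m$ or more. Counting affine pieces cannot close the gap, since an implicit network of width $m$ has at most $2^m$ pieces and a feed-forward network with $O(m)$ neurons can have as many. For random weights the evidence has pointed the other way: on Gaussian mixture data, shallow explicit networks can match the kernels of equilibrium models [16]. The underlying difficulty is the lack of lower bounds for unrestricted depth. Hertrich and Sering [12] ask whether *any* family of continuous piecewise linear functions can be evaluated in strongly polynomial time but not by polynomial-size ReLU networks.

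Our starting point is an idea that Gao and Gao [9] use to analyze gradient descent. They scale the shared weight matrix $A$ by a scalar $\gamma$, so that the equilibrium equation is a contraction. They then observe that when $A$ and the features $\Phi$ are nonnegative, the equilibrium is exactly $\Phi(I-\gamma A)^{-1}$. We apply this identity to every set of active neurons. It shows that one implicit layer divides by exponentially many principal minors of $I-\gamma A$. A feed-forward network cannot divide, so each prime that survives in these denominators must already occur in its weights.

**Main contribution.** We answer the succinctness question in the negative. A randomly initialized implicit network with small integer weights has, with high probability, no equivalent feed-forward network of subexponential length (Theorem 4.1). An explicit example answers the question of [12] for networks whose weights have polynomial bit length (Theorem 4.2). For unrestricted real weights we prove a nearly cubic lower bound in the width (Theorem 4.3). We do not obtain a superpolynomial bound in that last model. To our knowledge, these are the first separations of implicit networks from feed-forward networks of unrestricted depth.

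## 2 Preliminaries of Implicit and Feed-Forward Networks

**Notation**: Inputs and hidden states are row vectors. We write $\|\cdot\|$ for the Euclidean and operator norms, $[m]=\{1,\dots,m\}$, and $\sigma(t)=\max\{0,t\}$. For index sets $S,T$, the matrix $A_{ST}$ has rows $S$ and columns $T$, while $W_S$ consists of the columns of $W$ in $S$. The indicator row vector of $S$ is $\mathbf 1_S$. A rational number is *$p$-integral* if the prime $p$ does not divide its reduced denominator.

An *implicit network* of width $m$ has parameters $W\in\mathbb R^{d\times m}$, $A\in\mathbb R^{m\times m}$, $b\in\mathbb R^{m\times1}$, a bias $\beta\in\mathbb R^{1\times m}$ and a scalar $\gamma>0$. It computes
$$
f(x)=zb,\qquad z=\sigma(\gamma zA+\phi),\qquad \phi=\phi(x)=xW+\beta. \tag{1}
$$
We call $u=\gamma zA+\phi$ the *pre-activation*.

A *feed-forward network* is a finite directed acyclic graph with $d$ input nodes and one output node. Each non-input node applies $\sigma$ or the identity to a weighted sum of its predecessors plus a bias. Depth, width and skip connections are unrestricted. We use two measures of cost.

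* The *size* is the number of edges.
* The *length* is the total number of bits in the numerators and denominators of the distinct edge weights. An irrational algebraic weight is charged the bits of its primitive minimal polynomial over $\mathbb Z$. A transcendental weight has infinite length.

Length does not charge for the graph, for the biases (which may be any real numbers), or for reusing a weight. A lower bound on length therefore applies to the usual binary encoding. It also applies to weight-tied networks run for any fixed number of steps.

## 3 Slopes of Implicit and Feed-Forward Networks

In this section we describe the slopes that the two models can produce. The proofs are in Appendix A.1. We begin with the well-posedness condition used in [9, 10].

**Lemma 3.1.** *Suppose $\gamma\|A\|\le\gamma_0<1$. Then (1) has a unique solution $z$ for every $\phi$, and $\phi\mapsto z$ is $(1-\gamma_0)^{-1}$-Lipschitz.*

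We say that $S\subseteq[m]$ is *attained* at $x$ if $u(x)$ is positive on $S$ and negative off $S$. Define the column vector $y^S\in\mathbb R^m$ by
$$
(y^S)_S=(I-\gamma A_{SS})^{-1}b_S,\qquad (y^S)_i=0\quad\text{for } i\notin S. \tag{2}
$$
The next lemma is the closed form of [9, Lemma 5.1], restricted to the active neurons.

**Lemma 3.2.** *Suppose $\gamma\|A\|<1$. If $S$ is attained at $x$, then $f$ is affine near $x$ with gradient $Wy^S$. If $W$ has rank $m$, then every $S\subseteq[m]$ is attained.*

The slopes of a feed-forward network, in contrast, are polynomials in its weights.

**Lemma 3.3.** *A feed-forward network with edge weights $w\in\mathbb R^s$ partitions $\mathbb R^d$ into at most $2^{s+1}$ convex sets. On each set it agrees with an affine function whose linear coefficients have the form $\pi(w)$, where $\pi$ is a multilinear polynomial with coefficients in $\{0,1\}$.*

Now let $W,A,b,\gamma$ be rational. We say that a prime $p$ is *forced* if, for some attained $S$, an entry of $Wy^S$ is not $p$-integral.

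**Lemma 3.4.** *Suppose $\gamma\|A\|<1$. Every feed-forward network that computes $f$ has length at least $\sum_{p\text{ forced}}\log_2p$.*

## 4 Main results

We first study weights of finite length, for which the gap between the two models is exponential. We then allow arbitrary real weights and show that a polynomial gap remains.

### 4.1 Finite-precision analysis: an exponential gap in length

Fix a bounded, integer-valued random variable $\xi$ with mean zero and positive variance, such as a uniform sign. The constants below depend only on its law.

**Theorem 4.1.** *There are $c,C>0$ with the following property. Let $q\ge C\sqrt m$ be an integer, let $\gamma=1/q$, and assume that $d_*:=\min\{d,m\}\ge C\log q$. Let the entries of $W,A,b$ be independent copies of $\xi$. Let $\beta$ be independent of them and have a density. Then, with probability at least $1-e^{-cd_*}$:*

*(i) $\gamma\|A\|\le1/2$, so the implicit network is well-posed;*

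*(ii) every feed-forward network that computes $f$ has length at least $e^{cd_*}$.*

Section 5.2 presents the steps of the proof, and Appendix A.5 completes it. For $q=\Theta(\sqrt m)$, the weights of the implicit network take $O(m^2+dm)$ bits. Thus for $d\le m$ the gap is superpolynomial as soon as $d/\log m\to\infty$.

If $d\ge m$, the theorem also holds with $\beta=0$. In that case $W$ has rank $m$ with probability $1-O(e^{-cm})$, by [7, Theorem 1.4] applied with a large prime. Changing $\beta$ then only translates the input.

The exponent is optimal for $d=m$. The function $f$ has at most $2^m$ affine pieces, and by (2) each linear coefficient has $O(m\log q)$ bits. A continuous piecewise linear function is a maximum of minima of its pieces [19], and maxima and minima need only the weights $\pm1$. Hence length $O(2^mdm\log q)$ suffices. For $d=m$ and $q=\lceil C\sqrt m\rceil$, the shortest equivalent feed-forward network therefore has length $2^{\Theta(m)}$ with high probability.

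The same gap occurs for a simple explicit function.

**Theorem 4.2.** *For $x\in\mathbb R^n$ define*
$$
f_n(x)=\max_{S\subseteq[n]}\ \frac{2\sum_{i\in S}2^{-\lceil i/2\rceil}x_i}{4+\sum_{i\in S}2^{-i}}. \tag{3}
$$

*(i) $f_n$ is computed by an implicit network of width $n+1$ with $\beta=0$ and $\gamma\|A\|<2/3$. It has $O(n)$ nonzero weights, each of $O(n)$ bits.*

*(ii) $f_n$ can be evaluated in strongly polynomial time, using $O(n\log n)$ arithmetic operations and comparisons.*

*(iii) Every feed-forward network that computes $f_n$ has length $\Omega(2^n)$.*

The proof is in Section 5.1. Hertrich and Sering [12] note that polynomial-size networks with polynomial-time computable weights give strongly polynomial algorithms, and they suggest that the converse might fail. Theorem 4.2 shows that it does fail, without any complexity assumption.

### 4.2 Infinite-precision analysis: a polynomial gap in size

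A single real weight can hold any number of primes, so Lemma 3.4 gives no bound on size. However, the principal minors also give the slopes many different poles as functions of $A$. This yields a bound that allows all real weights and survives taking limits. The proof is in Appendix A.6.

**Theorem 4.3.** *Let $m\ge3$ and $n=\lfloor m/3\rfloor$. There is a nonzero polynomial $\Psi$, depending only on $m$, with the following property. Suppose that $W$ has rank $m$, $\gamma\|A\|<1$ and $\Psi(\gamma A,b)\ne0$. If $f$ is a locally uniform limit of feed-forward networks of size at most $s$, with arbitrary real weights, then*
$$
s\ \ge\ \frac{n^3}{\log_2(n^2+1)}-m^2=\Omega\!\left(\frac{m^3}{\log m}\right).
$$

The condition $\Psi\ne0$ holds on an open set of full measure. For $d=m$, counting parameters would give only $\Omega(m^2)$.

All three theorems concern zero or vanishing error, and this is necessary. When $\gamma\|A\|\le1/2$, unrolling (1) for $O(\log(1/\varepsilon))$ steps approximates $z$ to relative error $\varepsilon$.

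## 5 Abundance of forced primes

By Lemma 3.4, the length bounds reduce to finding many forced primes. We do this first for explicit weights and then for random ones.

### 5.1 Explicit weights: width $n+1$ forces every odd prime below $2^n$

We prove Theorem 4.2. Put $\gamma=1/2$, $a_i=2^{-\lfloor i/2\rfloor}$ and $a_i'=2^{-\lceil i/2\rceil}$. Consider the network
$$
z_i=\sigma(x_i-\gamma a_iz_0)\quad(i\in[n]),\qquad z_0=\sigma\Big(\gamma\sum_{i=1}^n a'_iz_i\Big),
$$
with output $z_0$. Here $\|A\|=\max\{\|a\|,\|a'\|\}\le\sqrt{5/3}$, so $\gamma\|A\|<2/3$.

For every $S\subseteq[n]$ we have
$$
z_0\ge\gamma\sum_{i\in S}a'_i(x_i-\gamma a_iz_0),
$$
with equality for $S=\{i:x_i/a_i>\gamma z_0\}$. Since $a_ia'_i=2^{-i}$, solving for $z_0$ gives $z_0=f_n(x)$. This proves (i). Sorting the ratios $x_i/a_i$ leaves $n+1$ candidates for the maximizing set. Prefix sums evaluate them using numbers of polynomial length, which proves (ii).

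For nonempty $S\subseteq[n]$, put $t=\gamma\sum_{i\in S}a'_i$. Choose $x_i=1+\gamma a_it$ for $i\in S$ and $x_i=\gamma a_it/2$ otherwise. The equilibrium is then $z_0=t$ and $(z_1,\dots,z_n)=\mathbf 1_S$, and $\{0\}\cup S$ is attained. For $i\in S$, the slope in direction $i$ is
$$
\frac{2^{n+1}a_i'}{2^{n+2}+\nu},\qquad \nu=\sum_{j\in S}2^{n-j}.
$$
The numerator is a power of two. As $S$ varies, the denominator runs through $2^n-1$ consecutive integers. Hence every odd prime below $2^n$ is forced. Lemma 3.4 and Chebyshev's estimate $\sum_{p<N}\log p=\Omega(N)$ give (iii). ∎

The inputs used in the last step are positive. So the lower bound also holds for the architecture of [9], in which $xW$ is replaced by $\sigma(xW)$.

### 5.2 Random initialization: exponentially many primes are forced

Random weights raise two difficulties. The minors no longer form an arithmetic progression. Also, when $d<m$, the attained sets depend on the same matrix whose minors we want to study.

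We handle the second difficulty by finding an input at which $k=\Omega(d)$ prescribed neurons are exactly at threshold. These neurons output zero, so the equilibrium at that input does not depend on their outgoing weights. Those weights remain available as fresh randomness.

Let $J=[k]$ and $K=[m]\setminus J$. Let $A^\circ$ be $A$ with its rows in $J$ set to zero. Write $z^\circ$ and $u^\circ$ for the state and pre-activation of (1) with $A^\circ$ in place of $A$.

**Lemma 5.1.** *There is $\kappa\in(0,1/2)$ such that the following holds in the setting of Theorem 4.1, with $d\le m$ and $k=\lfloor\kappa d\rfloor$. With probability $1-O(e^{-k})$, we have $\|W\|,\|A\|\le q/2$, and $u^\circ_J(x_0)=0$ for some $x_0$.*

Near such an input, the neurons in $J$ can be switched on and off independently.

**Lemma 5.2.** *Fix $W$ and $A^\circ$ with $\gamma\|A^\circ\|<1$. For almost every $\beta$, if $u^\circ_J$ has a zero, then there is $S_0\subseteq K$ such that:*

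*(i) the $d\times k$ matrix $U=W_J+\gamma W_{S_0}(I-\gamma A_{S_0S_0})^{-1}A_{S_0J}$ has rank $k$;*

*(ii) for every choice of the rows $J$ of $A$ with $\gamma\|A\|<1$, all sets $S_0\cup T$ with $T\subseteq J$ are attained.*

It remains to show that a given prime appears in one of these $2^k$ gradients. Call a random element of $\mathbb F_p$ *$\alpha$-balanced* if it takes each value with probability at most $1-\alpha$.

**Lemma 5.3.** *For each $\alpha>0$ there are $c_1,C_1>0$ such that the following holds for every prime $p\le e^{c_1k}$. Let all entries of $N\in\mathbb F_p^{k\times k}$ and $r\in\mathbb F_p^k$ be independent and $\alpha$-balanced. With probability at least $1-C_1/p$, there is $T\subseteq[k]$ for which $N_{TT}v=r_T$ has no solution.*

The three lemmas are proved in Appendices A.2–A.4. In the application, $N$ is a Schur complement of $qI-A$, and an unsolvable system modulo $p$ puts $p$ into the denominator of a slope.

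## 6 Related works

The expressive power of implicit networks has been studied through embeddings of explicit architectures [4, 8], exact descriptions of control laws [6], and kernel comparisons [16]. The closest separation is [25]. It allows approximation error, but it uses a specially constructed network and limits the depth of the competitor. Our results concern zero or vanishing error, and they hold for typical networks and all depths. The scalar $\gamma$ comes from [10]. The closed form behind Lemma 3.2 comes from [9], where it bounds a singular value at initialization. Neither paper considers succinctness.

For feed-forward networks, strong lower bounds are known when the depth is restricted [15, 20], or when the network is monotone or input-convex [11, 13]. A counting argument gives exponential bounds at any depth for almost all matroids [5], but those matroids themselves have exponentially long descriptions. Restrictions on the denominators of weights are used in [3] to prove depth lower bounds.

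Several of our tools are borrowed. Forcing a denominator to contain exponentially many primes is the idea behind lower bounds for the binary value principle in proof complexity [1, 2], and Section 5.1 adapts it. A related count in [18] shows that the exact risk of a ReLU network can have an exponentially long denominator. Lemma 5.3 rests on Eberhard's equidistribution theorem [7], which builds on Maples [17] and Tao and Vu [22]. What we add to it is a second-moment argument over principal submatrices. Theorem 4.3 uses the dimension measure of Shoup and Smolensky [21], introduced for linear circuits.

## 7 Conclusion

This paper studies the cost of replacing a ReLU implicit network by an equivalent feed-forward network. Measured in bits, the cost is exponential at every depth. This holds for randomly initialized contractive networks and for an explicit function that is easy to evaluate. Measured in real weights, the cost is $\Omega(m^3/\log m)$ for almost every contractive network with a full-rank input layer. Whether it is superpolynomial in that measure remains open, as does the real-weight form of the question in [12].

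## A Appendix

### A.1 Proof of Lemmas 3.1–3.4

*Lemma 3.1.* Since $\sigma$ is 1-Lipschitz, $z\mapsto\sigma(\gamma zA+\phi)$ is a $\gamma_0$-contraction and has a unique fixed point. The fixed points for $\phi$ and $\phi'$ satisfy $\|z-z'\|\le\gamma_0\|z-z'\|+\|\phi-\phi'\|$. ∎

*Lemma 3.2.* By Lemma 3.1, $u$ is continuous, so its signs are constant near $x$. There $z$ vanishes off $S$, and $z_S=\gamma z_SA_{SS}+\phi_S$. Hence $z_S=\phi_S(I-\gamma A_{SS})^{-1}$ and $f=\phi y^S$.

If $W$ has rank $m$, let $u=\mathbf 1_S-\mathbf 1_{[m]\setminus S}$ and solve $xW+\beta=u-\gamma\sigma(u)A$ for $x$. Then $\sigma(u)$ is the equilibrium at $x$, so $S$ is attained. ∎

*Lemma 3.3.* Discard the non-input nodes that have no path to the output. At most $s+1$ non-input nodes remain. Call a ReLU node *on* if its argument is positive, and regard identity nodes as always on.

Fix an on/off pattern. Proceeding in topological order, the inputs with this pattern are described by strict and weak affine inequalities, so they form a convex set. On this set the output agrees with an affine function. Its coefficient of $x_i$ is the sum, over paths from input $i$ to the output through nodes that are on, of the product of the weights on the path. Distinct paths give distinct multilinear monomials. ∎

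*Lemma 3.4.* We may assume that all weights are algebraic. Let $\delta$ be the product, over the distinct weights, of the positive leading coefficients of their primitive minimal polynomials. For a rational weight this coefficient is its denominator. Then $\log_2\delta$ is at most the length, and $\delta w_e$ is an algebraic integer for every edge $e$.

Let $S$ be attained, so that $f$ has gradient $Wy^S$ on an open set. One of the convex sets of Lemma 3.3 meets this open set in positive measure. Thus each entry $g$ of $Wy^S$ equals some $\pi(w)$. The number $\delta^sg$ is both rational and an algebraic integer, so it is an integer. Hence every forced prime divides $\delta$. ∎

### A.2 Proof of Lemma 5.1

We use two standard estimates for matrices with independent, centered, bounded entries. By [23, Theorem 4.4.5], $\|W\|,\|A\|\le C_2\sqrt m\le q/2$ with probability at least $1-4e^{-m}$. By [23, Theorem 4.6.1], if $\kappa$ is small enough, the least singular value of the $d\times k$ matrix $W_J$ is at least $c_2\sqrt d$ with probability at least $1-2e^{-k}$. The constants $C_2,c_2$ do not depend on $\kappa$.

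Condition on $W$, $A_{KK}$ and $\beta$, assuming that $\|W\|,\|A_{KK}\|\le q/2$ and that the singular value bound holds. We have $z^\circ_K=\sigma(\gamma z^\circ_KA_{KK}+\phi_K)$, so the function $z_K^\circ$ is now fixed, while $A_{KJ}$ is still random. Put
$$
g(x)=\gamma\big(z^\circ_K(x)-z^\circ_K(0)\big).
$$
By Lemma 3.1, $g$ has Lipschitz constant at most $2\gamma\|W\|\le1$. Moreover,
$$
u_J^\circ(x)=xW_J+u^\circ_J(0)+g(x)A_{KJ}. \tag{4}
$$

Since $\xi$ is bounded, we can choose $\rho>0$, depending only on the conditioned data, such that $\|u_J^\circ(0)\|\le c_2\rho\sqrt d/2$ for every value of $A_{KJ}$. Let $E$ be the $k$-dimensional span of the transposed columns of $W_J$, and let $B$ be its unit ball. For $x\in B$ and $v$ in the unit ball of $\mathbb R^k$, define
$$
X_{x,v}=\rho^{-1}g(\rho x)A_{KJ}v .
$$

This is a linear form in the entries of $A_{KJ}$. The coefficient arrays of $X_{x,v}$ and $X_{x',v'}$ differ by at most $\|x-x'\|+\|v-v'\|$ in Euclidean norm. By Hoeffding's inequality, the process has sub-Gaussian increments for this metric. The index set has diameter at most $4$ and $\varepsilon$-covering numbers at most $(1+4/\varepsilon)^{2k}$, and $X_{0,v}=0$. The tail form of Dudley's inequality [23, Theorem 8.1.6] therefore gives, with probability at least $1-2e^{-k}$,
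$$
\sup_{x\in\rho B}\|g(x)A_{KJ}\|\le C_3\rho\sqrt k\le c_2\rho\sqrt d/2 .
$$
The last inequality holds once $\kappa$ is small enough.

The map $x\mapsto xW_J$ is a bijection from $E$ to $\mathbb R^k$, and its inverse has norm at most $1/(c_2\sqrt d)$. For $x\in\rho B$, let $F(x)\in E$ be the solution of
$$
F(x)W_J=-u_J^\circ(0)-g(x)A_{KJ}.
$$
By the two bounds above, the continuous map $F$ sends $\rho B$ into itself. Brouwer's theorem gives a fixed point $x_0$, and (4) shows that $u_J^\circ(x_0)=0$. ∎

### A.3 Proof of Lemma 5.2

For $S\subseteq K$, let $D_S=\operatorname{diag}(\mathbf 1_S)$ and $R^S=(I-\gamma D_SA^\circ)^{-1}$. Suppose that $Z\subseteq[m]$ and that $(WR^S)_Z$ has rank less than $|Z|$. The map $\beta\mapsto(\beta R^S)_Z$ is onto. Hence the biases for which $((xW+\beta)R^S)_Z=0$ has a solution $x$ form a proper subspace. We exclude these finitely many subspaces.

Let $u^\circ_J(x_0)=0$. Let $S_0\subseteq K$ and $Z\supseteq J$ be the sets on which $u^\circ(x_0)$ is positive and zero, respectively. Write $D=D_{S_0}$ and $R=R^{S_0}$. The equilibrium equation reads
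$$
u^\circ(x_0)=\phi(x_0)+\gamma u^\circ(x_0)DA^\circ,
$$
so $u^\circ(x_0)=\phi(x_0)R$. By the choice of $\beta$, the matrix $(WR)_Z$ has rank $|Z|$. Solving $u=\phi+\gamma uDA^\circ$ first on $S_0$ and then on $J$ shows that $(WR)_J=U$. This proves (i).

Since $(WR)_Z$ has full column rank, we can move $x_0$ slightly so that $\bar u=\phi(x_0)R$ is positive on $S_0$, zero on $J$, and negative elsewhere.

Now fix the rows $J$ of $A$, a set $T\subseteq J$, and a small $\varepsilon>0$. Put $h=\gamma\varepsilon\mathbf 1_TA$. By (i), there is $x=x_0+O(\varepsilon)$ such that
$$
u:=(\phi(x)+h)R
$$
equals $\varepsilon$ on $T$ and $-\varepsilon$ on $J\setminus T$. Since $u=\bar u+O(\varepsilon)$, its signs on $K$ are those of $\bar u$. Therefore $\sigma(u)=uD+\varepsilon\mathbf 1_T$. Using $DA=DA^\circ$, we obtain
$$
u=\phi(x)+h+\gamma uDA=\phi(x)+\gamma\sigma(u)A .
$$
Thus $\sigma(u)$ is the unique equilibrium of the full network at $x$, and $S_0\cup T$ is attained. ∎

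### A.4 Proof of Lemma 5.3

We use the following special case of Eberhard's results. Implied constants depend only on $\alpha$.

**Theorem A.1** ([7, Theorems 4.1 and 4.2]). *For each $\alpha>0$ there is $c_0>0$ such that the following holds for all sufficiently large $n$ and all primes $p$. Let $X_1,\dots,X_n\in\mathbb F_p^n$ have mutually independent $\alpha$-balanced entries, not necessarily identically distributed. Let $V=\operatorname{span}(X_1,\dots,X_{n-2})$.*

*(a) $\mathbb P(\dim V=n-2)=\prod_{i\ge3}(1-p^{-i})+O(e^{-c_0n})$.*

*(b) With probability $1-O(e^{-c_0n})$, for all $a\in\mathbb F_p^n$ and $i\in\{n-1,n\}$,*
$$
\big|\mathbb P(X_i\in a+V\mid V)-p^{-\operatorname{codim}V}\big|\le e^{-c_0n}.
$$

By enlarging $C_1$, we may assume that $k$ is large. Fix $\lfloor k/2\rfloor$ disjoint pairs in $[k]$. Let $\mathcal F$ be the family of unions of exactly $\lfloor k/4\rfloor$ of these pairs. Its members have $n=2\lfloor k/4\rfloor$ elements, and $|\mathcal F|\ge2^{n/2}$. Choose $c_1$ small enough that $p^3\le e^{c_0n}$ and $p^2\le|\mathcal F|$.

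Let $T\in\mathcal F$, and let $Q\subseteq T$ be one of the pairs. Let $V$ be the span of the columns of $N_{TT}$ outside $Q$. Call $(T,Q)$ *good* if both of the following hold:

* $V$ has codimension $2$;
* given $V$, each of the two remaining columns, and also $r_T$, falls in each coset of $V$ with probability between $p^{-2}(1-1/p)$ and $p^{-2}(1+1/p)$.

This event is determined by the columns of $N$ outside $Q$. Apply Theorem A.1 twice, the second time with $r_T$ in place of the last column. It shows that $(T,Q)$ is good with probability $1-O(p^{-3})$.

Let $\mathcal E_T$ be the event that $N_{TT}v=r_T$ has no solution. It is contained in the event $\mathcal S_T$ that $N_{TT}$ is singular.

*First moment.* Condition on all columns of $N$ outside $Q$, and suppose that $(T,Q)$ is good. Let $a_1,a_2,a_3$ be the images of the two remaining columns and of $r_T$ in $\mathbb F_p^T/V\cong\mathbb F_p^2$. They are independent.

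The event $\mathcal S_T$ occurs exactly when $a_1,a_2$ are linearly dependent. There are $p^3+p^2-p$ dependent pairs, so
$$
\mathbb P(\mathcal S_T\mid\text{columns outside }Q)\le\frac{(1+1/p)^3}{p}\qquad\text{when $(T,Q)$ is good}. \tag{5}
$$
The event $\mathcal E_T$ occurs if $a_1\ne0$, $a_2\in\mathbb F_pa_1$ and $a_3\notin\mathbb F_pa_1$. There are $(p^2-1)\,p\,(p^2-p)$ such triples, each of probability at least $p^{-6}(1-1/p)^3$. Removing the conditioning gives
$$
\frac{1-O(1/p)}p\le\mathbb P(\mathcal E_T)\le\mathbb P(\mathcal S_T)\le\frac{1+O(1/p)}p. \tag{6}
$$

*Second moment.* For distinct $T,T'\in\mathcal F$, choose a pair $Q\subseteq T\setminus T'$. The event $\mathcal S_{T'}$ is determined by the columns outside $Q$. By (5) and (6),
$$
\mathbb P(\mathcal E_T\cap\mathcal E_{T'})\le\mathbb P(\mathcal S_{T'})\frac{(1+1/p)^3}{p}+O(p^{-3})\le\frac{1+O(1/p)}{p^2}.
$$
Let $Y$ count the sets $T\in\mathcal F$ for which $\mathcal E_T$ occurs. By Chebyshev's inequality,
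$$
\mathbb P(Y=0)\le\frac{\operatorname{Var}Y}{(\mathbb EY)^2}=O\!\left(\frac p{|\mathcal F|}+\frac1p\right)=O(1/p).\qquad∎
$$

### A.5 Proof of Theorem 4.1

If $d>m$, set all but the first $m$ inputs to zero. This gives the same random model with $d=m$, and it does not increase the length of a feed-forward network. We may thus assume that $d=d_*\le m$. Let $k=\lfloor\kappa d\rfloor$. Statement (i) is part of Lemma 5.1.

*Step 1: fixing the active sets.* Reveal $W$, $A^\circ$ and $\beta$. The bias is independent of the weights and has a density, so it almost surely avoids the exceptional set of Lemma 5.2. By Lemma 5.1, with probability $1-O(e^{-k})$ we have $\|W\|,\|A^\circ\|\le q/2$, and a set $S_0$ as in Lemma 5.2 exists. Take the first such set in a fixed order.

Next reveal $A_{JK}$ and $b_K$. The entries of $A_{JJ}$ and $b_J$ are still independent copies of $\xi$.

*Step 2: eliminating $S_0$.* Put $M=qI-A_{S_0S_0}$, with $\det M=1$ if $S_0$ is empty. Then $1\le|\det M|\le(2q)^m$ and $\|M^{-1}\|\le2/q$. Define
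$$
N=qI-A_{JJ}-A_{JS_0}M^{-1}A_{S_0J},\qquad r=b_J+A_{JS_0}M^{-1}b_{S_0}.
$$
The matrix of Lemma 5.2(i) is $U=W_J+W_{S_0}M^{-1}A_{S_0J}$, and $\|U\|\le q$.

Suppose that $\gamma\|A\|<1$. For $T\subseteq J$, let $S=S_0\cup T$ and $v=(qI-A_{SS})^{-1}b_S$, so that $(y^S)_S=qv$. The rows $S_0$ of this system give $v_{S_0}=M^{-1}(b_{S_0}+A_{S_0T}v_T)$. Substituting yields
$$
N_{TT}v_T=r_T,\qquad Wy^S=q\big(W_{S_0}M^{-1}b_{S_0}+U_Tv_T\big). \tag{7}
$$

*Step 3: a criterion for forcing.* The integer matrix $(\det M)U$ has rank $k$. Fix a nonzero $k\times k$ minor $\Delta$ of it. Then $|\Delta|\le(q(2q)^m)^k$. Call a prime *admissible* if it does not divide $q\Delta\det M$. Admissibility depends only on the revealed data. Since $m\le q^2$ and $q$ is large, the number of inadmissible primes is at most
$$
(k+1)(m+1)\log_2(2q)\le q^5 .
$$

Let $p$ be admissible. Then $N$, $r$, $U$ and $M^{-1}$ are $p$-integral, and $U$ has a $p$-integral left inverse. If $Wy^S$ is $p$-integral, the second identity in (7) shows that $v_T$ is $p$-integral. The first identity then shows that $N_{TT}v_T=r_T$ is solvable modulo $p$.

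Call an admissible prime *successful* if this system is unsolvable modulo $p$ for some $T\subseteq J$. This definition makes sense for every value of $A_{JJ}$ and $b_J$. By Lemma 5.2(ii) and the preceding paragraph, every successful prime is forced whenever $\gamma\|A\|<1$.

*Step 4: counting.* Let $\alpha=1-\max_a\mathbb P(\xi=a)>0$. Take $c_1,C_1$ from Lemma 5.3, and put $P=e^{c_1k}/2$. The interval $(P,2P]$ contains $\Omega(P/\log P)$ primes. Since $d\ge C\log q$ with $C$ large, at least half of them are admissible, and all of them exceed $2\|\xi\|_\infty$.

Modulo such an admissible prime, each entry of $N$ and $r$ is a fixed residue plus or minus its own copy of $\xi$. These entries are independent and $\alpha$-balanced. By Lemma 5.3, each admissible prime in the interval fails to be successful with probability at most $C_1/P$. By Markov's inequality, at least half of them are successful with probability at least $1-2C_1/P$.

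We now take a union bound over this event, Step 1 and statement (i). With probability at least $1-O(e^{-k})-2C_1/P\ge1-e^{-cd}$, statement (i) holds and at least a quarter of the primes in $(P,2P]$ are forced. Lemma 3.4 then gives length $\Omega(P)$, which is at least $e^{cd}$ for a suitable $c>0$. ∎

### A.6 Proof of Theorem 4.3

Write $G=\gamma A$, and regard the entries of $y^S$ as rational functions of $(G,b)$.

*Step 1: many products of slopes are linearly independent.* Choose $3n$ distinct neurons $h_1,\dots,h_n$, $e_1,\dots,e_n$, $t_0,\dots,t_{n-1}$. For $i,j\in[n]$ and $0\le\ell<2^n$, let
$$
S(i,j,\ell)=\{h_i,e_j\}\cup\{t_a:\text{the $a$-th binary digit of $\ell$ is }1\}.
$$
Let $Y_{ij\ell}$ be the $h_i$-coordinate of $y^{S(i,j,\ell)}$. For an array $L\in\{0,\dots,2^n-1\}^{n\times n}$, put
$$
Y_L=\prod_{i,j}Y_{ijL_{ij}} .
$$
We claim that these $2^{n^3}$ rational functions are linearly independent over $\mathbb Q$.

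It suffices to check this after a substitution under which their denominators remain nonzero. Let $\tau_{ij}$ be indeterminates, and set
$$
G_{h_ie_j}=\tau_{ij},\qquad G_{h_it_a}=2^a,\qquad G_{e_jh_i}=G_{t_ah_i}=-1,\qquad b_{h_i}=1.
$$
Set all other entries of $G$ and $b$ to zero. For $S=S(i,j,\ell)$ we get
$$
\det(I-G_{SS})=1+\tau_{ij}+\ell,\qquad Y_{ij\ell}=\frac1{1+\tau_{ij}+\ell}.
$$
For fixed $(i,j)$, these $2^n$ functions have distinct poles and are linearly independent. Different pairs $(i,j)$ use different variables, so the products $Y_L$ are linearly independent.

*Step 2: the polynomial $\Psi$.* Let $s_*$ be the largest integer with $(n^2+1)^{s_*}<2^{n^3}$. Let $\Pi$ be the finite set of multilinear polynomials in $s_*$ variables with coefficients in $\{0,1\}$.

Consider any family $\boldsymbol\pi=(\pi_{ij\ell})$ of members of $\Pi$. Each product $\prod_{i,j}\pi_{ijL_{ij}}$ has degree at most $n^2$ in each variable. The $2^{n^3}$ products therefore lie in a space of dimension $(n^2+1)^{s_*}<2^{n^3}$. Hence there are rational numbers $\lambda_L$, not all zero, with
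$$
\sum_L\lambda_L\prod_{i,j}\pi_{ijL_{ij}}\equiv0. \tag{8}
$$
By Step 1, $\Psi_{\boldsymbol\pi}=\sum_L\lambda_LY_L$ is a nonzero rational function of $(G,b)$. Let $\Psi$ be the product of the numerators of $\Psi_{\boldsymbol\pi}$ over the finitely many families $\boldsymbol\pi$.

*Step 3: small networks force $\Psi=0$.* Suppose that networks of size at most $s$ converge locally uniformly to $f$, and that $s+m^2\le s_*$. Choose $m$ rows of $W$ that form an invertible matrix $W_0$. Feed $(\phi-\beta)W_0^{-1}$ to the corresponding inputs and zero to the others. This adds at most $m^2$ edges.

We obtain networks $F_1,F_2,\dots$ with input $\phi$ that converge locally uniformly to $F(\phi)=z(\phi)b$. Pad their weight vectors with zeros so that they are vectors $w_\nu\in\mathbb R^{s_*}$.

Fix $(i,j,\ell)$. By Lemma 3.2 with the identity as input matrix, there is a compact segment parallel to the $h_i$-axis on which $F$ is affine with slope $Y_{ij\ell}(G,b)$. By Lemma 3.3, $F_\nu$ is affine on a subsegment of relative length at least $2^{-s_*-1}$, with slope $\pi(w_\nu)$ for some $\pi\in\Pi$. The lengths of these subsegments are bounded below, so uniform convergence makes the slopes converge to $Y_{ij\ell}(G,b)$.

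Since $\Pi$ is finite, we can pass to a subsequence and fix one family $\boldsymbol\pi$ such that
$$
\pi_{ij\ell}(w_\nu)\to Y_{ij\ell}(G,b)\qquad\text{for all }i,j,\ell.
$$
Evaluating (8) at $w_\nu$ and taking the limit gives $\Psi_{\boldsymbol\pi}(G,b)=0$. This contradicts $\Psi(G,b)\neq0$. Therefore
$$
s+m^2\ge s_*+1\ge \frac{n^3}{\log_2(n^2+1)}.\qquad∎
$$
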